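# THE VALUE OF ADDITIONAL BREAKPOINTS IN STATE-CONSTRAINED SEPARATED CONTINUOUS LINEAR PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Luo and Bertsimas solve state-constrained separated continuous linear programs by quadratic programs in which the breakpoints are variables. They escape from a nonoptimal solution by doubling the number of breakpoints. Under their assumptions on the data, we determine what additional breakpoints are worth. Let $V_n$ be the least cost attainable with $n$ breakpoints and let $\Delta_n>0$ be its optimality gap. Let $S$ be the loss from averaging an optimal control between consecutive breakpoints of the data. We prove that $V_n-V_{rn}\ge \frac1{16}\Delta_n(\Delta_n/S)^{1/(r-1)}$ for every integer $r\ge2$, in every dimension. The exponent cannot be improved even with $(r+1)n-1$ breakpoints, and $2n-1$ breakpoints may gain nothing. For data without interior breakpoints, we characterize the sequences $(V_n)$ that occur: they are the nonincreasing, eventually constant sequences in which every doubling gains something until the limit is reached. We also show that it is NP-hard to approximate, within any constant factor, the number of breakpoints needed to reach a given cost.

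**Key words.** continuous linear programming, quadratic programming, adaptive discretization, breakpoints, convex polygons

**AMS subject classifications.** 49M25, 90C05, 90C20, 90C60

## 1. Introduction.

Luo and Bertsimas [9] studied the problem

$$
\begin{aligned}
(SCSCLP)\quad \text{minimize }&\int_0^T\big(c(t)'u(t)+g(t)'y(t)\big)\,dt\\
\text{s.t. }&\int_0^tGu(s)\,ds+Ey(t)=a(t),\\
&Hu(t)\le b(t),\quad Fy(t)\le h(t),\quad u(t)\ge0,\qquad t\in[0,T],
\end{aligned}
$$

with $a,c,h$ piecewise linear and $b,g$ piecewise constant. Anderson's separated continuous linear program $(SCLP)$ [2] is the case $E=I$, $F=-I$, $h=0$, $g=0$.

Once the number of breakpoints is fixed, choosing their positions together with a piecewise constant control is a nonconvex quadratic program, called $QP(|P|)$ in [9]. Write $V_n$ for the best value attainable with $n$ breakpoints, counted as in section 2, and $V^*$ for the value of $(SCSCLP)$. The descent step of [9] shows that

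$$V_n>V^*\quad\Longrightarrow\quad V_{2n}<V_n.\tag{1}$$

This improves on a step of Pullan [10], which roughly triples the number of breakpoints. We ask whether fewer than $2n$ breakpoints would do, and how much a given number of additional breakpoints is guaranteed to gain.

**Related literature.** Pullan [11] proved convergence for a class of refinement algorithms for $(SCLP)$. Weiss [17] and Shindin and Weiss [13] gave finite simplex-type algorithms. Fleischer and Sethuraman [6] obtained an approximation scheme from a geometrically scaled partition, Wang, Zhang, and Yao [16] proved error bounds for discretizations of conic problems, and Bampou and Kuhn [4] used polynomial decision rules. Talpur and Sarhangian [15] recently examined how the cost of a multiclass fluid queue depends on the spacing of periodic reviews. To our knowledge, (1) and monotonicity are the only general relations between the values $V_n$ that have been established.

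Two results from other areas give useful comparisons. By Dowker's theorem [5], the largest area of an $n$-gon inscribed in a convex region is concave in $n$. The objective of $QP(|P|)$ is also an area, so one might expect diminishing returns from breakpoints. The answer turns out to resemble instead the theorem of Greenbaum, Pták, and Strakoš [8] that GMRES can have any nonincreasing convergence curve.

**Objective and contributions.** We work under the assumptions of [9], restated as Assumption 1. Let $\Delta_n=V_n-V^*$, and let $S$ be the loss from averaging an optimal control between consecutive breakpoints of the data.

1. If $\Delta_n>0$ and $r=\lfloor N/n\rfloor\ge2$, passing from $n$ to $N$ breakpoints removes at least the fraction $\frac1{16}(\Delta_n/S)^{1/(r-1)}$ of the gap. Thus doubling guarantees a gain of order $\Delta_n^2/S$, and tripling one of order $\Delta_n^{3/2}/S^{1/2}$. The feasible set need not be bounded.
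2. The exponent is best possible for every pair $N\ge 2n\ge4$, and for $N<2n$ the gain can be zero. For fixed $n$, removing a small fixed fraction of the gap takes $r$ of order $\log(S/\Delta_n)$ in the worst case.
3. For data without interior breakpoints, monotonicity, eventual constancy, and (1) are the only restrictions on the sequence $(V_n)$.
4. For every fixed integer $C\ge1$ it is NP-hard to distinguish $V_n\le v$ from $V_{Cn}>v$, where $n$ is part of the input.

We also obtain iteration bounds for two versions of the algorithm of [9].

**Structure of the paper.** Section 2 expresses the cost as a planar area. Section 3 proves the guaranteed gain. Section 4 constructs a family of single-machine problems, which gives sharpness in section 5 and the characterization in section 6. Section 7 contains the computational consequences.

## 2. Definitions and notation.

The following assumption is in force throughout.

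ASSUMPTION 1. *There are times $0=\tau_0<\dots<\tau_m=T$ such that on each stage $(\tau_{j-1},\tau_j)$ the functions $a,c,h$ are affine and $b,g$ are constant. The functions $a,h$ are continuous on $[0,T]$. The problem is feasible and $V^*$ is finite.*

We write $b_j$, $g_j$, and $c_j(t)$ for the data of stage $j$, with $c_j$ extended to the closed stage.

A *plan* $x$ consists of one finite list of points $z_i=(t_i,U_i,y_i)$, $i=0,\dots,k$, for each stage $j$. The length of the list may depend on $j$, and $U_i$ is the cumulative control. We require $t_0=\tau_{j-1}$, $t_k=\tau_j$, and

$$
\begin{gathered}
GU_i+Ey_i=a(t_i),\qquad Fy_i\le h(t_i),\\
t_i\ge t_{i-1},\qquad U_i\ge U_{i-1},\qquad H(U_i-U_{i-1})\le(t_i-t_{i-1})b_j .
\end{gathered}\tag{2}
$$

The first list starts with $U=0$, and each later list starts at the last point of its predecessor. The segment from $z_{i-1}$ to $z_i$ is a *piece*. The cost $f(x)$ is the sum over all pieces of

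$$(U_i-U_{i-1})'c_j\Big(\frac{t_{i-1}+t_i}2\Big)+(t_i-t_{i-1})\,g_j'\,\frac{y_{i-1}+y_i}2 .$$

The substitution $\hat v(t_i)=U_i-U_{i-1}$ identifies plans with the feasible solutions of the programs $QP(|P|)$. Pieces of zero duration are allowed, as they are in [9]. We use the following result.

PROPOSITION 1 ([9, Lemma 2 and Theorem 6]). *Every plan costs at least $V^*$, and some plan costs exactly $V^*$.*

The *size* of a plan is the total length of its lists. This is the number of breakpoints, including $0$ and $T$, with $\tau_1,\dots,\tau_{m-1}$ counted twice. The doubling step of [9] repeats every entry of every list, so it exactly doubles the size. For $n\ge2m$, let $V_n$ be the least cost of a plan of size at most $n$. The minimum is attained, because a quadratic function bounded below on a nonempty polyhedron attains its infimum [7].

On stage $j$, the *shadow* of $z=(t,U,y)$ is the planar point $(t,\ell)$ with

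$$\ell=\ell_j(z)=g_j'y-\dot c_j'U .$$

The shadows of the points of a list define a polygonal path. For any such path $\Gamma$, put $A(\Gamma)=\int_\Gamma\ell\,dt$. This is a quadratic form in the vertices of $\Gamma$. Summation by parts gives

$$f(x)=L(x)+\sum_{j=1}^mA(\text{shadow of list }j),\tag{3}$$

where $L(x)$ is the sum over the stages of $c_j(\tau_j)'U_k-c_j(\tau_{j-1})'U_0$. Thus $L$ is linear and depends only on the ends of the lists.

The following operations preserve (2).

- We may insert a point of a piece into a list, possibly repeating an endpoint. The cost does not change.
- We may take convex combinations of plans whose corresponding lists have equal lengths.
- We may delete an interior point of a list. By (3), the cost increases by $\frac12\det(d^-,d^+)$, where $d^-$ and $d^+$ are the shadow edges entering and leaving that point.

A plan is *purified* if all these determinants are positive, which is the stopping condition of Procedure PURIFY in [9]. Deletions turn any plan into a purified one without increasing its cost. Each shadow of a purified plan is convex: its slopes strictly increase in $[-\infty,+\infty]$, where $-\infty$ means straight down and $+\infty$ straight up.

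Fix a purified optimal plan $x^*$. Deleting all its interior points averages the control over each stage. We define $S$ by writing the cost of the resulting plan as $V^*+S$. That plan has size $2m$, so

$$0\le\Delta_n\le S\qquad(n\ge2m).\tag{4}$$

## 3. The gain from additional breakpoints.

We first mix a given plan with $x^*$. The mixture is cheaper than the given plan, but it may have very many breakpoints. We then thin it out and bound the loss.

### 3.1. Mixing a plan with an optimal plan.

The two plans are matched by the slopes of their shadows, as when convex polygons are added in the sense of Minkowski. The convexity that results is of Brunn–Minkowski type, and is related to the convex quadratic program of Anderson and Nash [3]. It comes from the following computation.

LEMMA 1. *Let $\Gamma$ have vertices $(s_0,\ell_0),\dots,(s_N,\ell_N)$ with $s_0=s_N=0$. Suppose that its $\nu$th edge lies on a line of slope $p_\nu$, traversed in either direction, where $-\infty\le p_1\le\dots\le p_N\le+\infty$. Then $A(\Gamma)\ge0$.*

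*Proof.* Edges of infinite slope come first or last. They contribute nothing and do not change $s$, so we may drop them. On an edge of finite slope $p$, the integral $\int\ell\,ds$ is the increment of $s\ell-ps^2/2$. Summing gives $A(\Gamma)=\frac12\sum_{\nu=1}^{N-1}(p_{\nu+1}-p_\nu)s_\nu^2\ge0$. □

Let $x$ be a purified plan with gap $\Delta=f(x)-V^*$. Consider one stage, on which $x$ has points $z_0,\dots,z_k$ and slopes $p_1<\dots<p_k$. Put $p_0=-\infty$ and $p_{k+1}=+\infty$.

Cut the list of $x^*$ into consecutive arcs $\Gamma_0,\dots,\Gamma_k$ so that all edges of $\Gamma_i$ have slopes in $[p_i,p_{i+1}]$. Each arc starts at the last point of the preceding one, and an arc may be a single point. We also write $\Gamma_i$ for the shadow of the arc.

The *legs* of $\Gamma_i$ are the two segments that lead from its first point to its last, first with slope $p_i$ and then with slope $p_{i+1}$. The arc lies in the triangle bounded by its legs and its chord. It divides this triangle into parts of areas

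$$D_i=A(\Gamma_i)-A(\text{legs})\ge0,\qquad C_i=A(\text{chord})-A(\Gamma_i)\ge0 .$$

If $p_i=p_{i+1}$, the arc is a point or a vertical segment. We then take it as its own legs, so that $D_i=C_i=0$.

For $0\le\epsilon\le1$, define $x_\epsilon$ on each stage by the list

$$(1-\epsilon)z_i+\epsilon z^*,\qquad z^*\text{ running through the points of }\Gamma_i,\qquad i=0,\dots,k.\tag{5}$$

In the rest of this section, sums over $i$ include the arcs of all stages.

LEMMA 2. *The lists (5) form a plan, and*

$$f(x_\epsilon)\le f(x)-\epsilon\Delta,\qquad\sum_iD_i\le\Delta,\qquad\sum_iC_i\le S .$$

*Proof.* The plans $x_0$ and $x_1$ are $x$ and $x^*$ with some points repeated, and $x_\epsilon=(1-\epsilon)x_0+\epsilon x_1$. Hence $x_\epsilon$ is a plan. By (3),

$$f(x_\epsilon)=f(x)-\epsilon\Delta-\epsilon(1-\epsilon)Q,\tag{6}$$

where $Q$ is the sum over the stages of $A$ applied to the shadow of $x_1-x_0$.

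On each stage this difference path starts and ends with first coordinate zero. It consists of translates of $\Gamma_0,\dots,\Gamma_k$, joined by the negatives of the edges of $x$. Replacing each translated arc by its legs lowers the total by $\sum_iD_i$. The new path has slopes $p_0,p_1,p_1,p_1,p_2,\dots,p_{k+1}$ in this order. Lemma 1 therefore gives $Q\ge\sum_iD_i\ge0$, and the first inequality follows from (6).

Since $f(x_\epsilon)\ge f(x)-\Delta$, equation (6) also gives $(1-\epsilon)(\Delta-\epsilon Q)\ge0$. Letting $\epsilon\uparrow1$ yields $Q\le\Delta$, which proves the second inequality.

Finally, replacing every arc of $x^*$ by its chord gives a plan of cost $V^*+\sum_iC_i$. Its shadows are still convex, so they lie on or below the chords of the whole stages. Its cost is thus at most $V^*+S$. □

### 3.2. Thinning out the mixture.

An arc that stays close to its legs can be approximated well by a few chords. We use geometric spacing, a device also used in [6].

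LEMMA 3. *Let $\Gamma$ be one of the arcs above, with areas $D$ and $C$, and let $M\ge1$ be an integer. There is a path $\Pi$ through at most $M+1$ points of $\Gamma$, taken in order and including both ends, such that*

$$A(\Pi)-A(\Gamma)\le4D^{1-1/M}C^{1/M}.$$

*For $M=1$ the right-hand side is read as $4C$.*

*Proof.* If $M=1$ or $C\le D$, take the chord. If $M\ge2$ and $D=0$, the arc coincides with its legs, and we take those. So assume $M\ge2$ and $0<D<C$.

Choose area-preserving affine coordinates in which the legs run from $(0,Y_0)$ to the origin and then to $(X_M,0)$, with $X_M,Y_0>0$. Now $\Gamma$ is a nonincreasing convex curve with area $D$ under it, and $X_MY_0=2(D+C)\le4C$. Put

$$\sigma=\Big(\frac D{X_MY_0}\Big)^{1/M}<1,\qquad X_0=0,\qquad X_\nu=\sigma^{M-\nu}X_M\quad(1\le\nu\le M).$$

Let $\Pi$ join $(0,Y_0)$ and the points $(X_\nu,Y_\nu)$ of $\Gamma$, $1\le\nu\le M$. We have $X_1Y_0=D/\sigma$ and $X_{\nu+1}-X_\nu\le(X_\nu-X_{\nu-1})/\sigma$. Since $\Gamma$ is nonincreasing, the area under $\Pi$ is at most

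$$X_1Y_0+\sum_{\nu=1}^{M-1}(X_{\nu+1}-X_\nu)Y_\nu\le\frac D\sigma+\frac1\sigma\sum_{\nu=1}^{M-1}(X_\nu-X_{\nu-1})Y_\nu\le\frac{2D}\sigma .$$

This also bounds the area between $\Pi$ and $\Gamma$. Finally, $2D/\sigma\le2\cdot4^{1/M}D^{1-1/M}C^{1/M}$ and $4^{1/M}\le2$. □

THEOREM 1. *Under Assumption 1, let $n\ge2m$ and $\Delta_n>0$. For every integer $r\ge2$,*

$$V_n-V_{rn}\ \ge\ \frac{\Delta_n}{16}\Big(\frac{\Delta_n}S\Big)^{1/(r-1)} .$$

*Proof.* Let $x$ be a purified plan of size at most $n$ and cost $V_n$. Put $\Delta=\Delta_n$ and $M=r-1$. In $x_\epsilon$, each point $z_i$ of $x$ has become the arc $(1-\epsilon)z_i+\epsilon\Gamma_i$. By inserting and deleting points, replace this arc by the corresponding copy of the path $\Pi_i$ of Lemma 3.

The result is a plan with at most $r$ points for each point of $x$. Each replacement costs $\epsilon^2(A(\Pi_i)-A(\Gamma_i))$. Lemma 2 and Hölder's inequality give

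$$V_{rn}\le V_n-\epsilon\Delta+4\epsilon^2\sum_iD_i^{1-1/M}C_i^{1/M}\le V_n-\epsilon\Delta+4\epsilon^2\Delta^{1-1/M}S^{1/M}.$$

Take $\epsilon=\frac18(\Delta/S)^{1/M}$, which is less than $1$ by (4). □

## 4. A family of single-machine problems.

We now construct problems in which a job of small workload has little effect on the cost if it has a piece to itself, but is expensive to merge with its neighbors.

The parameters are integers $n\ge2$ and $R\ge1$, numbers $\rho\ge2$ and $K\ge1$, a nonempty polytope $\Xi\subseteq[0,1]^{nR}$, and a vector $\varphi\in\mathbb R^{nR}$. Put

$$B=2K+4,\quad T=(n-1)B,\quad\eta=\rho^{1-R},\quad\alpha_j=\rho^{1-j},\quad\beta_j=\rho^{j-R}\quad(1\le j\le R).$$

Then $\alpha_j\beta_j=\eta$, both factors are at least $\eta$, and $\sum_j\alpha_j=\sum_j\beta_j<2$. Define the planar vectors

$$\omega_0=(0,-1),\qquad\omega_i=(1,i)\quad(1\le i\le n-1),\qquad\omega_n=(0,1).$$

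They satisfy $\det(\omega_i,\omega_{i+1})=1$ for $0\le i\le n-1$.

Each job $e$ has a vector $(\theta_e,\lambda_e)$ and a workload $w_e(\xi)$ depending on $\xi\in\Xi$. There are two kinds of jobs.

- The *blend* $(i,j)$, for $0\le i\le n-1$ and $1\le j\le R$, has vector $\alpha_j\omega_i+\beta_j\omega_{i+1}$ and workload $\xi_{ij}$. The blends with first index $i$ form *group* $i$.
- The *base job* $i$, for $1\le i\le n-1$, has vector $\omega_i$ and workload $B-\sum_j(\beta_j\xi_{i-1,j}+\alpha_j\xi_{ij})$, which is at least $2K$.

All $\theta_e$ are positive, and $\theta'w(\xi)=T$ for every $\xi$. Order the jobs as group $0$, base job $1$, group $1$, and so on up to group $n-1$, with each group ordered by $j$. The slopes $\lambda_e/\theta_e$ strictly increase in this order, so

$$[e,\bar e]:=\theta_e\lambda_{\bar e}-\lambda_e\theta_{\bar e}>0\qquad\text{for }e<\bar e .$$

The problem is

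$$
\begin{aligned}
\text{minimize }&\frac1\eta\int_0^T\big(\gamma'u(t)+\lambda'U(t)\big)\,dt\\
\text{s.t. }&U(t)=\int_0^tu(s)\,ds,\qquad\theta'u(t)=1,\qquad u(t)\ge0,\\
&U(t)\le w(\xi(t)),\qquad\xi(t)\in\Xi,
\end{aligned}\tag{7}
$$

where $\gamma$ is chosen below. This is a one-stage $(SCSCLP)$ with constant data and state $(U,\xi)$, and it satisfies Assumption 1.

Problem (7) can also be written as an $(SCLP)$ with a bounded feasible set. To do so, project out $\xi$, add slacks to the resulting inequalities on $U$, and use $c(t)=(\gamma+(T-t)\lambda)/\eta$. This changes neither the values $V_N$ nor $S$.

Define

$$q(\xi)=\frac12\sum_{i=0}^{n-1}\sum_{j,\bar j=1}^R\rho^{-|j-\bar j|}\xi_{ij}\xi_{i\bar j},\qquad\Psi(\xi)=q(\xi)-\varphi'\xi .$$

Since $\rho\ge2$,

$$0\le\partial q/\partial\xi_{ij}\le3\qquad\text{on }[0,1]^{nR}.\tag{8}$$

Given a map $\iota$ from the jobs to the integers, call a pair $e<\bar e$ a *conflict* if $\iota(e)\ge\iota(\bar e)$. The *penalty* of a conflict is

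- $\frac\rho4\,\xi_{ij}\xi_{i\bar j}$ for two blends $(i,j)$ and $(i,\bar j)$ of the same group;
- $K\xi_{ij}$ for a blend $(i,j)$ and a base job adjacent to its group;
- zero in all other cases.

LEMMA 4. *The vector $\gamma$ can be chosen so that the following hold.*

(a) *For each $\xi\in\Xi$ there is a plan of size $n+|\operatorname{supp}\xi|$ and cost $\Psi(\xi)$.*

(b) *Each plan $x$ of size at most $N$ ends with $U=w(\xi)$ for some $\xi\in\Xi$. There is a map $\iota$ from the jobs to $\{1,\dots,N-1\}$ such that $f(x)$ is at least $\Psi(\xi)$ plus the sum of the penalties of the conflicts of $\iota$.*

*In particular, $V^*=\min_\Xi\Psi$.*

*Proof.* At the last point of a plan, $U\le w(\xi)$ and $\theta'U=T=\theta'w(\xi)$. Hence $U=w(\xi)$. Conversely, every division of the workloads $w(\xi)$ among the pieces gives a plan in which the state $\xi$ is constant.

Let $x_{e\nu}$ be the amount of job $e$ processed in piece $\nu$. Put $\kappa(\nu,\bar\nu)=1,\frac12,0$ according as $\nu<\bar\nu$, $\nu=\bar\nu$, or $\nu>\bar\nu$. Then

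$$\eta f(x)=\gamma'w+\sum_{e,\bar e}\lambda_e\theta_{\bar e}\sum_{\nu,\bar\nu}x_{e\nu}x_{\bar e\bar\nu}\,\kappa(\nu,\bar\nu).$$

Choose independent random indices with $\Pr(\iota(e)=\nu)=x_{e\nu}/w_e$, arbitrarily when $w_e=0$. The term $e=\bar e$ equals $\lambda_e\theta_ew_e^2/2$. The two terms of a pair $e<\bar e$ add up to $w_ew_{\bar e}(\lambda_e\theta_{\bar e}+[e,\bar e]\pi_{e\bar e})$, where

$$\pi_{e\bar e}=\Pr(\iota(e)>\iota(\bar e))+\tfrac12\Pr(\iota(e)=\iota(\bar e)).$$

The *sorted plan* processes the jobs of positive workload in order, one per piece, as in Smith's rule [14]. Its size is $n+|\operatorname{supp}\xi|$. Writing $\Phi(\xi)$ for its cost, we obtain

$$f(x)=\Phi(\xi)+\frac1\eta\sum_{e<\bar e}w_ew_{\bar e}\,[e,\bar e]\,\pi_{e\bar e}.\tag{9}$$

To compute $\Phi$, note that $\eta\Phi=\gamma'w+A(\Gamma)$, where $\Gamma$ starts at the origin and has the edges $w_e(\theta_e,\lambda_e)$ in order. Split each blend edge into its $\omega_i$ part followed by its $\omega_{i+1}$ part. This lowers $A$ by $\frac12\alpha_j\beta_j\xi_{ij}^2$.

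Next, within each group, move all $\omega_i$ parts ahead of all $\omega_{i+1}$ parts. The exchange for $j<\bar j$ lowers $A$ by $\beta_j\alpha_{\bar j}\xi_{ij}\xi_{i\bar j}=\eta\rho^{j-\bar j}\xi_{ij}\xi_{i\bar j}$. The two operations lower $A$ by $\eta q(\xi)$ in total.

The remaining path consists of a vertical drop of $\sum_j\alpha_j\xi_{0j}$, the edges $B\omega_1,\dots,B\omega_{n-1}$, and a vertical rise. Its value of $A$ is affine in $\xi$. Thus $\Phi-q$ is affine. We can prescribe its linear part through the entries of $\gamma$ belonging to the blends, and its constant term by adding a multiple of $\theta$ to $\gamma$. Choose $\gamma$ so that $\Phi=\Psi$. This proves (a).

For two blends of one group,

$$[e,\bar e]=\eta\big(\rho^{\bar j-j}-\rho^{j-\bar j}\big)\ge\eta\rho/2 .$$

For a base job and a blend of an adjacent group, $[e,\bar e]$ is $\alpha_j$ or $\beta_j$, hence at least $\eta$, and the base workload is at least $2K$. Also, $\pi_{e\bar e}$ is at least half the probability of a conflict. So the last term of (9) is at least the expected total penalty. Some outcome $\iota$ has total penalty at most this expectation, which proves (b). □

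*Example.* With $U_e(t)=\int_0^tu_e(s)\,ds$, minimize $\int_0^{16}\big(14u_1+(16-t)(u_2+2u_3)\big)dt$ subject to

$$u\ge0,\quad u_1+u_2+u_3=1,\quad U_1,U_3\le1,\quad U_2+2U_1\le16,\quad U_2+2U_3\le16 .$$

Up to an additive constant, this is an instance with $n=2$, $R=1$, and $K=6$. The final workloads are $(s,16-2s,s)$ with $0\le s\le1$, and the sorted plan costs $128-2s+s^2$. With at most two pieces there is a penalty of at least $6s$. Hence $V_2=V_3=128$, while $V_4=V^*=127$.

## 5. Sharpness of the bound.

THEOREM 2. *For all integers $n,R\ge2$ and every $\rho\ge2$ there is a one-stage $(SCLP)$ with a bounded feasible set such that*

$$V_n=V_{2n-1}>V_{(R+1)n}=V^*,\qquad\frac{\rho^{1-R}}{50n^4R}\le\frac{\Delta_n}S\le\rho^{1-R},\tag{10}$$

*and, for $n\le N<(R+1)n$,*

$$\frac{V_n-V_N}{\Delta_n}\le\frac{6nR}{\rho\,\big((R+1)n-N\big)} .\tag{11}$$

*Proof.* In (7) take $K=3nR$ and $\Xi=\{s\mathbf 1:0\le s\le1\}$. The number $d=q(\mathbf 1)$ lies in $[nR/2,\,3nR/2]$. Choose $\varphi$ with $\varphi'\mathbf 1=2d$, so that

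$$\Psi(s\mathbf 1)=d(s^2-2s).$$

Lemma 4 gives $V_n\le0$ and $V_{(R+1)n}=V^*=-d$.

Let $x$ have size at most $N<(R+1)n$, and take $s$ and $\iota$ from Lemma 4(b). If a base job conflicts with a blend of an adjacent group, then $f(x)\ge-2ds+Ks\ge0$.

Suppose there is no such conflict. Then the base jobs take $n-1$ distinct values of $\iota$, which strictly separate the values of the $n$ groups. The $nR$ blends therefore use at most $N-n$ values, and different groups use different values. This forces $N\ge2n$. Moreover, at least $J=(R+1)n-N$ pairs of blends in a common group share a value. Hence

$$f(x)\ge-2ds+\frac{J\rho}4s^2\ge-\frac{4d^2}{J\rho}.$$

The two cases show that $V_n=V_{2n-1}=0$ and $\Delta_n=d$, and they give (11) because $4d\le6nR$.

It remains to estimate $S$. Every optimal plan has $s=1$. Applying (9) to the plan with one piece gives

$$S=\frac1{2\eta}\sum_{e<\bar e}w_ew_{\bar e}\,[e,\bar e].$$

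The blend $(0,1)$ and base job $1$ alone give $S\ge K/\eta\ge d/\eta$. In the other direction, the sum is at most $T\sum_e|\lambda_e|w_e$. We have $T\le nB$ and

$$\sum_e|\lambda_e|w_e\le4+B\sum_{i=1}^{n-1}i\le n^2B .$$

Since $B\le7nR$, it follows that $S\le25n^5R^2/\eta$. With $d\ge nR/2$, this proves (10). □

COROLLARY 1. *Let $N\ge2n\ge4$ and $r=\lfloor N/n\rfloor$. There are one-stage problems with $\Delta_n/S$ positive and arbitrarily small for which*

$$V_n-V_N\le6nr\,(50n^4r)^{1/(r-1)}\,\Delta_n\Big(\frac{\Delta_n}S\Big)^{1/(r-1)} .$$

*Proof.* Take $R=r$ and $\rho$ large in Theorem 2, and use (10) to bound $1/\rho$ in (11). □

Since $V_N\le V_{rn}$, Theorem 1 gives the matching lower bound. The exponent therefore changes exactly when $N$ reaches a multiple of $n$.

COROLLARY 2. *If $\Delta_n>0$ and the integer $r\ge2$ satisfies $r\ge1+\log_2(S/\Delta_n)$, then $V_n-V_{rn}\ge\Delta_n/32$. Conversely, fix $n\ge2$ and $0<\delta<1$. There is $c_0>0$ such that, for each integer $r\ge2$, some one-stage problem has $r\ge c_0\log(S/\Delta_n)$ and $V_n-V_{rn}<\delta\Delta_n$.*

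*Proof.* The first assertion follows from Theorem 1. For the second, take $R=2r$, $\rho=12/\delta$, and $N=rn$ in Theorem 2. The right-hand side of (11) is $\delta r/(r+1)$. By (10), $\log(S/\Delta_n)\le(2r-1)\log\rho+\log(100n^4r)$, which is $O(r)$. □

## 6. The possible sequences of values.

Theorem 1 involves the scale $S$. We now show that, without such a scale, nothing can be added to (1).

THEOREM 3. *For a real sequence $(v_N)_{N\ge2}$, the following are equivalent.*

(i) *Some one-stage $(SCSCLP)$ satisfying Assumption 1 has $V_N=v_N$ for all $N\ge2$.*

(ii) *Some one-stage $(SCLP)$ satisfying Assumption 1, with a bounded feasible set, has $V_N=v_N$ for all $N\ge2$.*

(iii) *The sequence is nonincreasing and eventually constant, and $v_{2N}<v_N$ whenever $v_N$ exceeds its limit.*

*Proof.* Clearly (ii) implies (i). Proposition 1 and Theorem 1 show that (i) implies (iii).

Assume (iii). Let $n_0=2$, and let $n_1<\dots<n_p$ be the indices $N$ with $v_N<v_{N-1}$. Condition (iii) gives

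$$n_l\le2n_{l-1}\qquad(1\le l\le p).\tag{12}$$

We use (7) with $n=2$, so there are two groups and one base job, and with $R=n_p$. The costs in (7) can be multiplied by any positive number and shifted by any constant. We may therefore assume that $v_2=0$ and that

$$\delta_l:=v_{n_{l-1}}-v_{n_l}\ge6R+1\qquad(1\le l\le p).$$

If $p=0$, take $\Xi=\{0\}$. Otherwise put

$$\mu=2\sum_l\delta_l,\qquad K=\mu(\mu+1),\qquad\rho=4K .$$

*The levels.* We build an ordered list, starting from a single entry of level $0$. After level $l-1$, the list has $n_{l-1}-1$ entries and hence $n_{l-1}$ gaps, counting both ends. Insert $n_l-n_{l-1}$ entries of level $l$ into distinct gaps. This is possible by (12).

Identify the entry of level $0$ with the base job. Identify the entries to its left and right, in order, with blends of groups $0$ and $1$, respectively. Let $\Xi$ consist of the vectors that vanish on the unused blends and equal $s_l$ on all blends of level $l$, where

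$$1=s_0\ge s_1\ge\dots\ge s_p\ge0 .$$

Let $\xi^l$ be the vertex with $s_0=\dots=s_l=1$ and $s_{l+1}=\dots=s_p=0$.

*The costs.* Choose $\varphi$ so that

$$\varphi'\xi=\sum_{l=1}^p\big(\delta_l+q(\xi^l)-q(\xi^{l-1})\big)s_l .$$

Then $\Psi(\xi^l)=v_{n_l}$. The support of $\xi^l$ has $n_l-2$ elements, so Lemma 4(a) gives $V_N\le v_N$ for all $N$.

Regard $q$ and $\Psi$ as functions of $(s_1,\dots,s_p)\in[0,1]^p$. By (8), both $\partial q/\partial s_l$ and $q(\xi^l)-q(\xi^{l-1})$ lie in $[0,6R]$. Hence

$$-2\delta_l\le\partial\Psi/\partial s_l\le-1 .$$

In particular, $\xi^p$ minimizes $\Psi$, and $V_N=v_N$ for $N\ge n_p$. For $0\le l<p$ and $\xi\in\Xi$, raising $s_1,\dots,s_l$ to $1$ and lowering $s_{l+1},\dots,s_p$ to $0$ shows that

$$\Psi(\xi)\ge v_{n_l}+(1-s_l)-\mu s_{l+1}.\tag{13}$$

*The lower bound.* Let $n_l\le N<n_{l+1}$, and let $x$ have size at most $N$. Take $\xi$ and $\iota$ from Lemma 4(b). The entries of level at most $l+1$ form a sublist of length $n_{l+1}-1>N-1$. So $\iota$ cannot strictly increase along it, and two consecutive entries of the sublist conflict.

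These two entries are not both of level $l+1$. Since the base job is in the sublist, either they lie in one group or one of them is the base job. In both cases the penalty is at least $Ks_ls_{l+1}$. By (13),

$$f(x)-v_{n_l}\ge1-s_l-\mu s_{l+1}+\mu(\mu+1)s_ls_{l+1}.$$

If $s_l\ge1/(\mu+1)$, the last term is at least $\mu s_{l+1}$. Otherwise $s_l+\mu s_{l+1}\le(\mu+1)s_l<1$. Either way the right-hand side is nonnegative, so $V_N\ge v_{n_l}=v_N$. □

For example, there is an $(SCLP)$ whose values drop at $N=4,8,\dots,2^k$ and nowhere else. There is another whose values drop at every step up to $N=10^6$, with the last breakpoint removing $99\%$ of the initial gap. Thus $V_n=V_{2n}$ certifies optimality, while neither $V_n=V_{2n-1}$ nor a small value of $V_n-V_{2n}$ gives, by itself, any bound on the gap.

## 7. Computational consequences.

Lemma 4 turns a bound on the number of breakpoints into a sparsity constraint on $\xi$. We combine it with the standard relation between hitting sets and sparse solutions of linear inequalities (see [1]).

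THEOREM 4. *Fix an integer $C\ge1$. Given an $(SCSCLP)$ with constant rational data and a bounded nonempty feasible set, an integer $N\ge2$ in unary, and a rational $v$, it is NP-hard to distinguish $V_N\le v$ from $V_{CN}>v$.*

*Proof.* Take a nonempty family of nonempty subsets of $\{1,\dots,R\}$, and let $k^*$ be the least size of a set that meets all its members. For every constant $C_1\ge1$ it is NP-hard, given the family and an integer $1\le k\le R$, to distinguish $k^*\le k$ from $k^*>C_1k$ [12].

In (7) take $n=2$, $K=2R^2$, $\rho=8R^3$, and $\varphi=0$. Let $\Xi\subseteq[0,1]^{2R}$ be defined by $\xi_{1j}=0$ for all $j$ and by $\sum_{j\in Z}\xi_{0j}\ge1$ for every member $Z$ of the family. The data, including $\gamma$, can be computed in polynomial time. Put $v=3R/2$, so that $0\le\Psi\le v$ on $\Xi$.

The indicator of a smallest hitting set gives $V_{k^*+2}\le v$ by Lemma 4(a). Conversely, let a plan of size $N$ cost at most $v$, and apply Lemma 4(b). The indices $j$ with $\xi_{0j}\ge1/R$ form a hitting set. A conflict among the corresponding blends and the base job would have penalty at least $2R>v$. Hence $\iota$ is injective on these jobs, and $N-1\ge k^*+1$.

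The least $N$ with $V_N\le v$ is therefore $k^*+2$. Taking $N=k+2$ and $C_1=3C$ completes the reduction. □

We finally consider Algorithm $\mathcal A$ of [9]. In each pass it finds a purified KKT point no worse than the current plan (Steps 1 and 2) and repeats every point (Step 3). It then stops if the plan is optimal (Step 4), and otherwise takes a descent step (Step 5). Put

$$\Omega=\sum_{j=1}^m(\tau_j-\tau_{j-1})\big(\sup\ell_j-\inf\ell_j\big),$$

where the extrema are over the points that occur in plans on stage $j$. When $c$ is constant, $\ell_j$ is the holding cost rate $g_j'y$.

THEOREM 5. (a) *Suppose that $\Omega<\infty$ and that Step 5 is a Frank–Wolfe step with exact line search. After $i\ge1$ executions of Step 5, the gap is at most $8\Omega/(i+3)$.*

(b) *Suppose that $m=1$ and that Step 1 always returns a global minimizer. If some optimal plan has size $N^*$, then Step 5 is executed at most $2\log_2N^*$ times.*

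*Proof.* (a) Let $x$ be the current purified plan, $\Delta$ its gap, and $\bar x$ its doubled version. Let $\tilde x$ list the two ends of each arc $\Gamma_i$ of section 3.1. Then $(1-\epsilon)\bar x+\epsilon\tilde x$ is $x_\epsilon$ with all arcs replaced by chords. By Lemma 2, it costs at most $f(x)-\epsilon\Delta+\epsilon^2S$. Hence the derivative of $f$ at $\bar x$ in the direction $\tilde x-\bar x$ is at most $-\Delta$.

Along any segment between two plans, the quadratic coefficient of $f$ is the sum of $A$ over the difference paths. On stage $j$, such a path has horizontal variation at most $2(\tau_j-\tau_{j-1})$, and its second coordinate is at most $\sup\ell_j-\inf\ell_j$ in absolute value. So the coefficient is at most $2\Omega$ in absolute value. Since $f\ge V^*$, the Frank–Wolfe linear program is bounded, and the step leaves a gap of at most

$$\min_{0\le\epsilon\le1}\big((1-\epsilon)\Delta+2\Omega\epsilon^2\big).$$

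The rest is the usual recursion [7]. Taking $\epsilon=1$ shows that the first step leaves a gap of at most $2\Omega$. For $0<\Delta\le2\Omega$, taking $\epsilon=\Delta/(4\Omega)$ leaves at most $\Delta-\Delta^2/(8\Omega)$. Each later step therefore raises the reciprocal of the gap by at least $1/(8\Omega)$.

(b) Let $x^0,x^1,\dots$ be the plans at the end of Step 2, with sizes $n_0,n_1,\dots$. Then $f(x^{i+1})=V_{2n_i}$. If $x^{i+1}$ is not optimal, $x^{i+2}$ costs less than $V_{2n_i}$, so $n_{i+2}>2n_i$. Thus $n_{2i}\ge2^{i+1}$ while the algorithm runs, and $x^{2i+1}$ is optimal as soon as $2^{i+2}\ge N^*$. The least such $i\ge0$ satisfies $2i+1\le2\log_2N^*$. □

*Remarks.*

1. Corollary 1 concerns a single refinement. We do not know whether the bound of Theorem 5(a) can be attained over many consecutive passes.
2. The number of controls in (7) grows with $n$ and $R$, and its coefficients range over many orders of magnitude. Theorems 2–4 make no claim about problems of fixed dimension.

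## REFERENCES

[1] E. AMALDI AND V. KANN, *On the approximability of minimizing nonzero variables or unsatisfied relations in linear systems*, Theoret. Comput. Sci., 209 (1998), pp. 237–260.

[2] E. J. ANDERSON, *A Continuous Model for Job-Shop Scheduling*, Ph.D. thesis, University of Cambridge, 1978.

[3] E. J. ANDERSON AND P. NASH, *Linear Programming in Infinite-Dimensional Spaces*, Wiley, Chichester, 1987.

[4] D. BAMPOU AND D. KUHN, *Polynomial approximations for continuous linear programs*, SIAM J. Optim., 22 (2012), pp. 628–648.

[5] C. H. DOWKER, *On minimum circumscribed polygons*, Bull. Amer. Math. Soc., 50 (1944), pp. 120–122.

[6] L. FLEISCHER AND J. SETHURAMAN, *Efficient algorithms for separated continuous linear programs: The multicommodity flow problem with holding costs and extensions*, Math. Oper. Res., 30 (2005), pp. 916–938.

[7] M. FRANK AND P. WOLFE, *An algorithm for quadratic programming*, Naval Res. Logist. Quart., 3 (1956), pp. 95–110.

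[8] A. GREENBAUM, V. PTÁK, AND Z. STRAKOŠ, *Any nonincreasing convergence curve is possible for GMRES*, SIAM J. Matrix Anal. Appl., 17 (1996), pp. 465–469.

[9] X. LUO AND D. BERTSIMAS, *A new algorithm for state-constrained separated continuous linear programs*, SIAM J. Control Optim., 37 (1998), pp. 177–210.

[10] M. C. PULLAN, *An algorithm for a class of continuous linear programs*, SIAM J. Control Optim., 31 (1993), pp. 1558–1577.

[11] M. C. PULLAN, *Convergence of a general class of algorithms for separated continuous linear programs*, SIAM J. Optim., 10 (2000), pp. 722–731.

[12] R. RAZ AND S. SAFRA, *A sub-constant error-probability low-degree test, and a sub-constant error-probability PCP characterization of NP*, in Proc. 29th ACM Symposium on Theory of Computing, 1997, pp. 475–484.

[13] E. SHINDIN AND G. WEISS, *A simplex-type algorithm for continuous linear programs with constant coefficients*, arXiv:1705.04959.

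[14] W. E. SMITH, *Various optimizers for single-stage production*, Naval Res. Logist. Quart., 3 (1956), pp. 59–66.

[15] M. M. TALPUR AND V. SARHANGIAN, *Review-period sensitivity in multiclass queue scheduling*, arXiv:2608.29398, 2026.

[16] X. WANG, S. ZHANG, AND D. D. YAO, *Separated continuous conic programming: Strong duality and an approximation algorithm*, SIAM J. Control Optim., 48 (2009), pp. 2118–2138.

[17] G. WEISS, *A simplex based algorithm to solve separated continuous linear programs*, Math. Program., 115 (2008), pp. 151–198.
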